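# Short Chord Proofs for Lorentz Linear Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Klis et al. (2026) derive a Lorentz linear layer from a point-to-hyperplane distance theorem. They show that its output norms can grow linearly with the number of updates, while those of the standard layer grow logarithmically. We give shorter proofs of the distance theorem and of this separation. The main tool is one identity for the length of a chord of the hyperboloid, which replaces both orthogonal projection and hyperbolic volume. We also complete the stated consequences for trees of depth $h$. The $\Omega(e^h)$ lower bound holds with exactly that exponent, in every dimension, for distortion at most $1.1$. The $\mathcal O(h)$ upper bound needs a qualification: on bounded inputs it holds with a suitable activation or a frozen readout, and it fails for a single identity or ReLU layer.

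## 1. Introduction

Trees embed in the hyperbolic plane with distortion arbitrarily close to one (Sarkar, 2012). Such embeddings have large diameter (Sala et al., 2018), so a network that represents hierarchies must produce points far from the origin.

Van der Klis et al. (2026), henceforth *the source*, compare two layers in this respect. One is the layer of Chen et al. (2022). The other is their own FGG layer, which follows the distance-to-hyperplane approach of Ganea et al. (2018). Their central result is the separation between logarithmic and linear growth of output norms, expressed in their Propositions 3.1–3.3 and 4.8. The one statement they label a theorem is the distance formula, their Theorem 4.2, which also appears in Cho et al. (2019) and Bdeir et al. (2024).

However, these results need less geometry than their proofs use. We make the following contributions:

1. **Distance without projection:** We prove the distance theorem in every dimension and curvature without computing a nearest point.
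2. **Separation without hyperbolic volume:** We prove each growth rate in a few lines, and obtain the $\Omega(e^h)$ bound from three neighbours of one node and a pair of leaves.
3. **The scope of the upper bound:** The source's proof of its Proposition 4.8 establishes norm growth but constructs no embedding. We construct one, and prove that the proposition cannot hold for every activation on bounded inputs.

## 2. Preliminaries

Write $\mathbf x=(x_1,\bar{\mathbf x})$ and $\mathbf x\circ\mathbf y=-x_1y_1+\bar{\mathbf x}\cdot\bar{\mathbf y}$. The Lorentz model and its distance are

$$\mathbb L^D_\kappa=\{\mathbf x\in\mathbb R^{D+1}:\mathbf x\circ\mathbf x=-1/\kappa,\ x_1>0\},\qquad \cosh\big(\sqrt\kappa\,d(\mathbf x,\mathbf y)\big)=-\kappa\,\mathbf x\circ\mathbf y .$$

We use two standard facts: this is a geodesic metric space, and its isometries act transitively. Unmarked norms are Euclidean, and $\|\mathbf v\|_{\mathcal L}=\sqrt{\mathbf v\circ\mathbf v}$ when $\mathbf v\circ\mathbf v\ge0$.

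We take $\kappa=1$ unless it is displayed. This loses nothing. Multiplying coordinates by $\sqrt\kappa$ multiplies distances and biases by $\sqrt\kappa$, and replaces an activation $\sigma$ by $\sqrt\kappa\,\sigma(\cdot/\sqrt\kappa)$.

The hyperbolic norm $\|\mathbf x\|_{\mathcal H}$ is the distance to $\mathbf o=(1,\mathbf 0)$. Hence

$$\sinh\|\mathbf x\|_{\mathcal H}=\|\bar{\mathbf x}\|,\qquad e^{\|\mathbf x\|_{\mathcal H}}=x_1+\|\bar{\mathbf x}\|\ge\|\mathbf x\|. \tag{1}$$

Expanding $(\mathbf x-\mathbf y)\circ(\mathbf x-\mathbf y)=2\cosh d(\mathbf x,\mathbf y)-2$, and then dropping the time coordinate, gives the **chord identity** and its bound:

$$2\sinh\frac{d(\mathbf x,\mathbf y)}2=\|\mathbf x-\mathbf y\|_{\mathcal L}\le\|\bar{\mathbf x}-\bar{\mathbf y}\|. \tag{2}$$

**Layers.** An activation $\sigma$ is a 1-Lipschitz function with $\sigma(0)=0$, applied coordinatewise. Both layers compute $\bar{\mathbf y}$ and then set $y_1=\sqrt{1+\|\bar{\mathbf y}\|^2}$. The *Chen layer* is $\bar{\mathbf y}=\sigma(\mathbf W\mathbf x)$, where the source takes $\sigma$ to be the identity. The *FGG layer* has nonzero weight rows $\mathbf w^{(i)}$ and biases $b_i$, and computes

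$$\bar y_i=\sigma(\mathbf x\circ\mathbf v^{(i)}),\qquad \mathbf v^{(i)}=\big(-\|\mathbf w^{(i)}\|\sinh\theta_i,\ \mathbf w^{(i)}\cosh\theta_i\big),\qquad \theta_i=\frac{b_i}{\|\mathbf w^{(i)}\|}. \tag{3}$$

In particular, $\|\mathbf v^{(i)}\|_{\mathcal L}=\|\mathbf w^{(i)}\|>0$.

**Updates.** As in the source's proofs, no loss is specified. An update is any change of the parameters of Euclidean norm at most $\delta$. Lower bounds apply to all sequences of updates, and upper bounds exhibit one sequence. After $n$ updates,

$$\|\mathbf W_n\|_F\le B_n:=\|\mathbf W_0\|_F+n\delta .$$

**Trees.** Let $T$ be the complete $m$-ary tree of depth $h$, with $m,h\ge2$. A map $F$ embeds $T$ with *scale* $s>0$ and *distortion* at most $K$ if

$$s\,d_T(u,u')\le d(F(u),F(u'))\le Ks\,d_T(u,u')\quad\text{for all nodes }u,u'.$$

A layer embeds $T$ if its outputs on inputs $(\mathbf x_u)_{u\in T}$ form such a map. We assume that $\|\mathbf x_u\|_{\mathcal H}\le r$ and that the initial parameters have bounded norm, both independently of $h$. The source's lower bound uses this tacitly. With unrestricted inputs, either layer could simply copy a tree that is already embedded.

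## 3. The Pathology of the Chen Layer

We first bound how far the layer can move a point. We then show that a tree cannot be drawn at a small scale, and finally count the updates needed to draw it. All proofs are in Appendix A.

**Proposition 3.1.** *After $n$ updates, every input $\mathbf x$ and corresponding output $\mathbf y$ of a Chen layer satisfy*

$$\|\mathbf y\|_{\mathcal H}-\|\mathbf x\|_{\mathcal H}\le\ln(1+2B_n)=\mathcal O(\ln n).$$

By (2), points that are far apart have spatial parts that are far apart. Bounding the scale is therefore a Euclidean problem.

**Proposition 3.2.** *Suppose $T$ embeds in $\mathbb L^D$ with scale $s$ and distortion at most $K$.*

*(a) If $K\le1.1$, then $s>1$.*

*(b) For every $K$, we have $Ks\ge\frac{\ln m}{D}-\frac{\ln(2Kh)}{h}$.*

For fixed $K$, fixed $D\ge2$ and large $h$, restoring the curvature in (b) gives the source's bound $s=\Omega\big(\ln m/((D-1)\sqrt\kappa)\big)$. One more chord, between two distant leaves, turns scale into running time.

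**Proposition 3.3.** *If a Chen layer embeds $T$ with scale $s$ after $n$ updates, then $B_n\ge e^{-r}\sinh(sh)$. Thus $n=\Omega(e^h)$ for distortion at most $1.1$ in any dimension, and $n\ge e^{\Omega(h)}$ for any fixed distortion and output dimension.*

The source's argument gives $\ln n=\Omega(h)$, which is the second conclusion. Proposition 3.2(a) supplies the exponent in the first.

## 4. Methodology

We now turn to the FGG layer. We determine what a neuron measures, how fast its output can grow, and which outputs represent a tree.

### 4.1. Analysing the FGG Layer

#### Step 1: Distances to Hyperplanes

The distance from a point to a mirror is half the distance to its image. The chord from the point to its image is a multiple of the normal vector, and (2) converts its length into exactly this half distance.

**Theorem 4.1** (Theorem 4.2 of the source). *Let $\mathbf v\circ\mathbf v>0$ and $H=\{\mathbf z\in\mathbb L^D_\kappa:\mathbf z\circ\mathbf v=0\}$. For every $\mathbf x\in\mathbb L^D_\kappa$,*

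$$d(\mathbf x,H)=\frac1{\sqrt\kappa}\operatorname{arcsinh}\left(\sqrt\kappa\,\frac{|\mathbf x\circ\mathbf v|}{\|\mathbf v\|_{\mathcal L}}\right).$$

#### Step 2: Growth of the Output

The bias in (3) sits inside an exponential. This is the source's mechanism for linear growth, and it works for every input.

**Proposition 4.2.** *Fix an input and an FGG layer with identity or ReLU activation. After $n$ updates that each add $\delta$ to $b_1$,*

$$\|\mathbf y\|_{\mathcal H}=\frac{n\delta}{\|\mathbf w^{(1)}\|}+\mathcal O(1).$$

Together with Proposition 3.1, this proves the separation of growth rates. The rest of this section goes beyond what the source's arguments establish.

#### Step 3: A Target Embedding

We need a version of Sarkar's (2012) result with nonnegative coordinates. We prove it by an explicit formula.

**Proposition 4.3.** *For every $K>1$, the tree $T$ embeds in $\mathbb L^2$ with distortion at most $K$ and a scale depending only on $m$ and $K$. The root maps to $\mathbf o$, and all spatial coordinates are nonnegative.*

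### 4.2. Resolving the Pathology

Let $T$ have $N$ nodes. We use the one-hot inputs $\mathbf x_u=(\sqrt2,\mathbf e_u,0)\in\mathbb L^{N+1}$, which are bounded and carry no information about the edges. On these inputs, a neuron can produce exponentially large target values after linearly many updates, up to a common offset. It remains to remove the offset.

**Proposition 4.4.** *Fix $m$ and $K>1$. On one-hot inputs, $\mathcal O(h)$ updates suffice to embed $T$ in $\mathbb L^2$ with distortion at most $K$, using either*

*(a) one FGG layer with the activation $\sigma_*(t)=\operatorname{dist}(t,\{0,1,2,4,8,\dots\})$, or*

*(b) one FGG layer with identity or ReLU activation, followed by the frozen readout $\bar{\mathbf y}\mapsto(\bar y_1-\bar y_3,\ \bar y_2-\bar y_3)$.*

The source allows an arbitrary scalar activation, so (a) is an instance of its layer. The readout in (b) is itself an FGG layer with zero biases.

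The comparison with the Chen layer is fair in both cases. Proposition 3.3 covers $\sigma_*$, and a fixed linear readout changes its bound only by a constant factor.

### 4.3. The Limits of a Single Layer

Some way of removing the offset is necessary. Otherwise Theorem 4.1 confines all outputs to a thin spherical shell, which cannot hold a long path with low distortion.

**Proposition 4.5.** *Suppose one FGG layer with identity or ReLU activation embeds $T$ after $n$ updates, with scale $s$ and distortion at most $K\le2h$. Then, whatever its biases,*

$$B_n+2\ge\frac{e^{s(h-K/2)-2r}}{2h}.$$

*Hence $n\ge e^{\Omega(h)}$ in both regimes of Proposition 3.3.*

For these two activations, the source's Proposition 4.8 therefore holds as a statement about output norms. It fails as a statement about embedding every node with one layer from bounded inputs.

## 5. Comparison with Earlier Proofs

**The distance theorem.** Cho et al. (2019) pass to the half-space model and study equidistant spheres. The source invokes the orthogonality of a minimising geodesic, solves for its foot, normalises it, and converts an arccosh into an arcsinh. The shortest earlier proofs we know also go through the metric projection and verify its minimality directly (Criscitiello, 2026; Louzeiro et al., 2026). Our proof needs no formula for the projection, and minimality is the triangle inequality.

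**The separation.** The source bounds a ratio of inverse hyperbolic functions and uses asymptotics for the area of hyperbolic spheres. We use (1), (2) and elementary Euclidean estimates. We also avoid its assumptions that the root lies at the origin and that each level lies on a sphere.

**Borrowed ideas.** The layers, the update model and the role of the bias come from the source. Identity (2) is classical, and its square is the squared Lorentzian distance used by Law et al. (2019). Reflections and perpendicular bisectors are classical too, so their use in Theorem 4.1 may be folklore. Sala et al. (2018) showed that branching forces a large scale. The Euclidean three-point and packing bounds are standard, as is placing a tree in the half-plane by digit expansions.

## 6. Conclusion

The distance theorem and the growth separation of van der Klis et al. follow from (1) and (2) with little computation. The same tools show when fast norm growth yields a tree embedding. Like the source's, our upper bounds concern what bounded updates can reach. They do not assert that gradient descent on a particular loss finds those parameters.

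## A. Proofs

**Proposition 3.1** (logarithmic growth).

*Proof.* We have $y_1\le1+\|\bar{\mathbf y}\|$ and $\|\bar{\mathbf y}\|\le B_n\|\mathbf x\|$. So (1) gives

$$e^{\|\mathbf y\|_{\mathcal H}}\le1+2B_n\|\mathbf x\|\le(1+2B_n)\,e^{\|\mathbf x\|_{\mathcal H}}.\qquad\square$$

**Proposition 3.2** (the scale cannot be small).

*Proof.* (a) A child of the root has at least three neighbours. Move its image to $\mathbf o$, and let $\mathbf a_1,\mathbf a_2,\mathbf a_3$ be the spatial parts of the images of three neighbours. By (1) and (2), $\|\mathbf a_i\|\le\sinh(Ks)$ and $\|\mathbf a_i-\mathbf a_j\|\ge2\sinh s$ for $i\neq j$. Therefore

$$12\sinh^2s\le\sum_{i<j}\|\mathbf a_i-\mathbf a_j\|^2=3\sum_i\|\mathbf a_i\|^2-\Big\|\sum_i\mathbf a_i\Big\|^2\le9\sinh^2(Ks).$$

Since $\ln\sinh$ is concave,

$$0.14<\ln\frac2{\sqrt3}\le\ln\sinh(Ks)-\ln\sinh s\le(K-1)\,s\coth s .$$

Thus $s\coth s>1.4>\coth1$. The function $s\coth s$ is increasing, so $s>1$.

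(b) Move the image of the root to $\mathbf o$. The spatial parts of the $m^h$ leaves have norm at most $\sinh(Ksh)$ and are at least $2s$ apart. The open Euclidean balls of radius $s$ around them are disjoint. Comparing volumes and using $\sinh t\le te^t$ gives

$$m^{h/D}\le1+\frac{\sinh(Ksh)}s\le2Kh\,e^{Ksh}.$$

Take logarithms and divide by $h$. $\square$

**Proposition 3.3** (exponentially many updates).

*Proof.* Take two leaves at tree distance $2h$, with inputs $\mathbf x,\mathbf x'$ and outputs $\mathbf y,\mathbf y'$. By (2) and (1),

$$2\sinh(sh)\le\|\bar{\mathbf y}-\bar{\mathbf y}'\|\le B_n\|\mathbf x-\mathbf x'\|\le2B_ne^r .$$

The two bounds on $n$ follow from the two parts of Proposition 3.2. $\square$

**Theorem 4.1** (distance to a hyperplane).

*Proof.* Rescale so that $\kappa=1$ and $\|\mathbf v\|_{\mathcal L}=1$. Put $a=\mathbf x\circ\mathbf v$. We may assume $a\ne0$, since otherwise $\mathbf x\in H$.

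The reflection $\mathbf x'=\mathbf x-2a\mathbf v$ satisfies $\mathbf x'\circ\mathbf x'=-1$ and $\mathbf x\circ\mathbf x'=-1-2a^2<0$, so it lies on the same sheet as $\mathbf x$. Because $\mathbf z\circ\mathbf x-\mathbf z\circ\mathbf x'=2a\,(\mathbf z\circ\mathbf v)$, the hyperplane $H$ is exactly the set of points equidistant from $\mathbf x$ and $\mathbf x'$.

Hence $d(\mathbf x,H)=\tfrac12d(\mathbf x,\mathbf x')$: the triangle inequality gives the lower bound, and the midpoint attains it. By (2),

$$\sinh d(\mathbf x,H)=\tfrac12\|\mathbf x-\mathbf x'\|_{\mathcal L}=|a|.\qquad\square$$

**Proposition 4.2** (linear growth).

*Proof.* Write $\mathbf w=\mathbf w^{(1)}$, so that $\theta_1=n\delta/\|\mathbf w\|+\mathcal O(1)$. By (3),

$$\mathbf x\circ\mathbf v^{(1)}=\tfrac12\big(\|\mathbf w\|x_1+\mathbf w\cdot\bar{\mathbf x}\big)e^{\theta_1}+\mathcal O(e^{-\theta_1}).$$

The leading coefficient is positive because $x_1>\|\bar{\mathbf x}\|$. The other neurons do not change, so $\sinh\|\mathbf y\|_{\mathcal H}=\|\bar{\mathbf y}\|=\Theta(e^{\theta_1})$. $\square$

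**Proposition 4.3** (a target embedding).

*Proof.* Label the nodes by words $u=u_1\cdots u_k$ over $\{1,\dots,m\}$. For $\lambda\ge2m+1$, set

$$t=\lambda^{-k},\qquad \xi=2\sum_{i=1}^ku_i\lambda^{1-i},\qquad F(u)=\frac{(\xi^2+t^2+1,\ \xi^2+t^2-1,\ 2\xi)}{2t}\in\mathbb L^2 .$$

The root maps to $\mathbf o$. Every other node has $\xi\ge2$, so its spatial coordinates are positive.

Let $u\ne u'$ have a longest common prefix of length $j$. Expanding the Lorentz product gives

$$2\cosh d(F(u),F(u'))=\frac{(\xi-\xi')^2+t^2+t'^2}{tt'}=Q\,\lambda^{d_T(u,u')},$$

where $Q=\lambda^{2j}\big((\xi-\xi')^2+t^2+t'^2\big)$.

Subtract the contribution of the common prefix from $\xi$ and $\xi'$, and multiply by $\lambda^j$. Since $2m/(\lambda-1)\le1$, the results lie in two different sets among $\{0\},[2,3],[4,5],\dots,[2m,2m+1]$. Also $t,t'\le\lambda^{-j}$. Thus $1\le Q\le C:=(2m+1)^2+2$.

Using $e^d\le2\cosh d\le2e^d$ and $d_T(u,u')\ge1$, we obtain

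$$d_T(u,u')\ln(\lambda/2)\le d(F(u),F(u'))\le d_T(u,u')\ln(C\lambda).$$

Choose $\lambda$ so large that $\ln(C\lambda)\le K\ln(\lambda/2)$. $\square$

**Proposition 4.4** (linearly many updates).

*Proof.* Let $\mathbf g_1,\mathbf g_2\in\mathbb R^N$ list the two spatial coordinates of the embedding in Proposition 4.3, and let $\mathbf g_3=\mathbf 0$. Since $N\le2m^h$, we have $\|\mathbf g_i\|\le\sqrt N\sinh(Ksh)=e^{\mathcal O(h)}$.

Let $M$ be the least of $1,2,4,\dots$ with $M\ge2\max_i\|\mathbf g_i\|$. Give every neuron the bias $b=\operatorname{arcsinh}(M/\sqrt2)=\mathcal O(h)$. As $\|\mathbf g_i\|\le\cosh b$, we can take the unit weight rows

$$\mathbf w^{(i)}=\left(\frac{\mathbf g_i}{\cosh b},\ \sqrt{1-\frac{\|\mathbf g_i\|^2}{\cosh^2b}}\right).$$

By (3),

$$\mathbf x_u\circ\mathbf v^{(i)}=\sqrt2\sinh b+g_i(u)=M+g_i(u),\qquad 0\le g_i(u)\le M/2 .$$

For (a), use the first two neurons and note that $\sigma_*(M+g)=g$ for $0\le g\le M/2$. For (b), use all three. Their values are positive, so the activation leaves them unchanged, and the readout subtracts $M$. In both cases the output is $F(u)$.

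These parameters are at distance $\mathcal O(h)$ from the initial ones, so $\mathcal O(h)$ updates along the connecting segment reach them. Each row vanishes at no more than one point of the segment, and the steps can avoid those points. $\square$

**Proposition 4.5** (the limit of a single identity or ReLU layer).

*Proof.* By Theorem 4.1, $\mathbf x\circ\mathbf v^{(i)}=\|\mathbf w^{(i)}\|\sinh t_i(\mathbf x)$, where $t_i$ is the signed distance to the $i$-th hyperplane. This function is 1-Lipschitz, because distance to a set is 1-Lipschitz and a geodesic between opposite sides crosses the hyperplane.

For either activation, $|\bar y_i|=\|\mathbf w^{(i)}\|\sinh\tau_i$ with $\tau_i=|\sigma(t_i)|$. The value of $\tau_i$ varies by at most $2r$ over the inputs. Since $\sinh(\tau+2r)\le e^{2r}(\sinh\tau+1)$ for $\tau\ge0$, any two outputs satisfy $\|\bar{\mathbf y}\|\le e^{2r}(\|\bar{\mathbf y}'\|+B_n)$. Consequently

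$$1+y_1\le2+\|\bar{\mathbf y}\|\le R\,(1+y_1'),\qquad R:=e^{2r}(B_n+2).$$

All the numbers $1+y_1$ therefore lie in an interval $[\mu,R\mu]$.

Put $\mathbf p=\bar{\mathbf y}/(1+y_1)$, the Poincaré coordinate of $\mathbf y$. Using $\|\bar{\mathbf y}\|^2=y_1^2-1$, we find

$$(1+y_1)(1+y_1')\|\mathbf p-\mathbf p'\|^2=-2-2\,\mathbf y\circ\mathbf y'=\|\mathbf y-\mathbf y'\|_{\mathcal L}^2 .$$

So each chord between outputs has length between $\mu\|\mathbf p-\mathbf p'\|$ and $R\mu\|\mathbf p-\mathbf p'\|$. Apply the Euclidean triangle inequality to the points $\mathbf p$ along a path of $2h$ edges in $T$. With (2), this gives

$$\sinh(sh)\le2hR\,\sinh(Ks/2).$$

Finally, $\sinh\alpha/\sinh\beta\ge e^{\alpha-\beta}$ for $\alpha\ge\beta>0$, so $2hR\ge e^{s(h-K/2)}$. This is the stated inequality, and Proposition 3.2 gives the bound on $n$. $\square$
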